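\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed,color}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ALG}{\textsc{Alg}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\TRACK}{\textsc{Track}}
\newcommand{\SWARM}{\textsc{Swarm}}
\newcommand{\NET}{\textsc{Net}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Replication Thresholds for Online Service Migration\\
under Heterogeneous Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A virtualized service can follow its clients through a substrate network.
Requests pay for latency, while migrations pay for scarce bandwidth and for
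provider crossings, so the two costs are unrelated metrics. For general
networks, the known randomized guarantees grow polynomially with the number
$k$ of servers. The known deterministic ones are at least linear in the
network size $n$ or in the ratio $\mu$ of the largest to the smallest migration
cost, even for one server. This paper determines what additional replicas can
achieve, assuming that access costs do not depend on load and that replicas
have no running cost.

For randomized algorithms against an oblivious adversary, there is a sharp
threshold at $\ln\mu$ online servers per offline server. Fix
$\varepsilon\in(0,1)$. With $(1+\varepsilon)\ln\mu+4$ of them, we obtain for
every $k$ the competitive ratio $O(\log^2\mu\log n)$ within a provider and
$O(\log^2\mu\log^2 n)$ across providers. With $(1-\varepsilon)\ln\mu$ of them,
for every large $\mu$ there are a $k$ and a single-provider network with
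$\mu^{O(\log\log\mu)}$ nodes on which every algorithm has ratio
$\Omega(\mu^{\varepsilon^2/10})$. For deterministic algorithms against one
offline server, the ratio falls in steps. For fixed non-integer $a>0$, and
provided that $\log\mu=(\log n)^{o(1)}$, the optimal worst-case ratio with
$\lfloor\log^a n\rfloor$ replicas is $\mu^{1/\lceil a\rceil}$ up to a factor
polylogarithmic in $n$.
\end{abstract}

\section{Introduction}

Interactive services are used by mobile clients all over the world, and the
demand shifts in the course of a day. Network virtualization lets a provider
respond by moving its servers toward the clients. A move shortens later
accesses, but it requires a bulk transfer of the server's state. Since future
demand is unknown, the provider faces an online problem.

Arora, Bienkowski, Feldmann, Schaffrath and Schmid~\cite{source} formulated a
cost model for this problem. Its distinctive feature is that the two costs
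measure different things. An access pays the latency to a server. A migration
pays for the bottleneck bandwidth of its path and for the provider boundaries
on it. Two nodes can thus be close for clients and far apart for servers. The
model allows a service to run on many servers, but the analysis
in~\cite{source} treats one. On a single-provider network with $n$ nodes whose
bandwidths differ by a factor of up to $\mu$, it gives the competitive ratio
$O(\mu\log n)$.

Large services have many servers, and link speeds differ by orders of
magnitude. One would therefore like a ratio that is independent of the number
$k$ of servers and only polylogarithmic in $\mu$ and $n$. We show that no such
ratio exists if the online algorithm has only $k$ servers. A virtual server can
be copied, however, and this suggests the question studied here: \emph{how many
replicas compensate for heterogeneous bandwidth?}

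For randomized algorithms, the answer is $\ln\mu$ replicas per server,
including the leading constant and regardless of the size of the network.
Deterministic algorithms behave quite differently. Each further factor of about
$\log n$ in the number of replicas takes them one step along the sequence
$\mu,\mu^{1/2},\mu^{1/3},\ldots$, and in large networks they cannot do better.

\subsection{Related Work}

\textbf{Service Migration.} The competitive analysis of the problem began with
a randomized $O(\mu\log n)$ bound for one server~\cite{visa}. Arora et
al.~\cite{source} obtained the same bound deterministically by moving to gravity
centers; see also~\cite{ton}. They also state bounds for several providers with
uniform bandwidth, which we do not use. For $k$ servers and uniform migration
cost, a bound cubic in $k$ appears in~\cite{hotice}, in a model that includes
creation and running costs. Wang, Shi and Hu~\cite{wang} allow different
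migration costs. Their bound grows linearly with both $k$ and the ratio of these
costs.

\textbf{Online Algorithms.} The problem is a $k$-server problem with
excursions~\cite{mms}, a class about which little is known~\cite{similarity}.
It is also a metrical task system with at most $n^k$ states. This gives the
randomized ratio $O(k^2\log^2n)$ without extra servers~\cite{bcll}, and the
deterministic ratio $2n-1$ for $k=1$~\cite{bls}. If the two metrics coincide,
Coester, Huang and Mitzenmacher~\cite{chm} reduce the problem to the $k$-server
problem, so the recently announced result~\cite{openai} gives $O(\log^2k)$. Our
lower bound shows that this does not extend to two metrics.

Extra resources have been a standard remedy since~\cite{st}. For \emph{uniform}
movement costs, Bhattacharya et al.~\cite{bbls} use them to chase covering and
packing constraints. Buchbinder, Levin and Yang~\cite{bly} round such solutions
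for clustering by maintaining disjoint balls of large fractional mass, a device
that we reuse. Our fractional algorithm is a variant of multiscale entropic
regularization~\cite{bcll,bcllm}, in the conditional form of Coester and
Lee~\cite{cl} and with the mixing step of Herbster and Warmuth~\cite{hw}.

On the side of lower bounds, hidden codewords and hidden solutions are used for
the generalized $k$-server problem, without extra servers, in~\cite{bjs,hwang}.
Bubeck and Rabani~\cite{br} use cheap moves inside clusters to build complicated
requests from simple ones. Charging the adversary's moves to heavier online
moves is familiar from the weighted $k$-server problem~\cite{bek}.

\textbf{Codes and Proof Systems.} Our randomized lower bound adapts the
partition systems behind the $\ln n$ hardness of set
cover~\cite{ly,feige,moshkovitz}, the layering of~\cite{dgkr}, and the decoding
of polynomials along lines~\cite{bf}. It needs no complexity assumption. Label
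cover has also been used for unconditional sensitivity bounds for set
cover~\cite{fhy}, which do not compare with an offline optimum. Our
deterministic lower bound simulates a protocol of the sum-check
type~\cite{lfkn,ccmtv}. The matching algorithm uses the sparsification of convex
combinations by sampling, as in~\cite{liptonyoung}.

\subsection{Contributions and Organization}

Section~\ref{sec:model} describes the model. We leave out the load term
of~\cite{source} and do not charge for running a server. Randomized algorithms
face an oblivious adversary. Below, $\varepsilon\in(0,1)$ is fixed.

Section~\ref{sec:rand} gives a randomized algorithm that uses at most
$((1+\varepsilon)\ln\mu+4)k$ servers. Against $k$ offline servers, its ratio is
$O(\log^2\mu\log n)$ for one provider and $O(\log^2\mu\log^2n)$ for any number of
providers. Section~\ref{sec:randlb} shows that $(1-\varepsilon)k\ln\mu$ servers do
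not suffice. For all large $\mu$ and a suitable $k$, they leave a ratio of
$\Omega(\mu^{\varepsilon^2/10})$ on a network where the first bound is
polylogarithmic in $\mu$.

We then turn to deterministic algorithms against one offline server. For fixed
$L\geq1$, Section~\ref{sec:det} achieves the ratio $O(\mu^{1/L}\log^Ln)$ with
$O(\log^{L-1}n)$ replicas on every network. The case $L=1$ is the bound
of~\cite{source}. Section~\ref{sec:detlb} shows that the exponent $1/L$ is
optimal even with $\log^{L-\varepsilon}n$ replicas, provided that
$\log\mu=(\log n)^{o(1)}$. Section~\ref{sec:concl} concludes.

\section{Architecture}\label{sec:model}

We use the roles of~\cite{source}. Infrastructure providers own the substrate,
and a service provider decides on which substrate nodes its servers run.

\subsection{General Cost Model}

The substrate is a connected graph $G=(V,E)$ with $n\geq2$ nodes. A link $e$ has
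latency $\lambda(e)>0$ and bandwidth $\omega(e)>0$. Let $d$ be the shortest path
metric of the latencies. Moving a server along a path costs
$\max_e\text{size}/\omega(e)$, where $e$ ranges over the path, plus a fee $\pi$
for each provider boundary crossed. Let $m(u,v)$ be the cost of the cheapest such
path from $u$ to $v$. Then $m$ is a metric. We scale all costs so that
\[
1\leq m(u,v)\leq\mu\qquad(u\neq v),
\]
where $\mu\geq2$. Our algorithms work for any two metrics $d$ and $m$.

With one provider, $m$ is an \emph{ultrametric}, that is,
$m(u,v)\leq\max\{m(u,x),m(x,v)\}$, and any upper bound on the bandwidth ratio can
serve as $\mu$. Conversely, every metric $d$ and every ultrametric $m$ arise in
a single-provider network: take the complete graph with $\lambda(uv)=d(u,v)$ and
$\omega(uv)=\text{size}/m(u,v)$. In the lower bounds we therefore only specify
$d$ and $m$.

\subsection{Competitive Analysis}

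In round $t$, a multi-set $\sigma_t$ of requests arrives at nodes of $G$. The
algorithm moves its servers and pays according to $m$. Then each request pays its
$d$-distance to the nearest server. Servers may share a node. Let
$\OPT_k(\sigma)$ be the optimal offline cost with $k$ servers. An online
algorithm, which may have more servers, is \emph{$\rho$-competitive against $k$
servers} if
\[
\E[\ALG(\sigma)]\leq\rho\cdot\OPT_k(\sigma)+\mathrm{const}
\]
for every fixed sequence $\sigma$. Here and below, ``const'' is independent of
$\sigma$; in particular, it covers the initial placement. Logarithms are binary
unless written $\ln$.

Besides the minimax theorem, we use two standard results. The first is
Hoeffding's inequality: the average of $s$ independent $[0,1]$-valued variables
exceeds its mean by $\eta$ or more with probability at most $e^{-2s\eta^2}$, and
the same holds for the lower tail. The second is the following.

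\begin{theorem}[Fakcharoenphol, Rao and Talwar~\cite{frt}]\label{thm:frt}
For every metric $d$ on $n$ points there is a random ultrametric $d'\geq d$ with
$\E[d'(u,v)]\leq O(\log n)\,d(u,v)$ for all $u,v$.
\end{theorem}

\section{Competitive Randomized Migration}\label{sec:rand}

We first describe a deterministic procedure \TRACK, which maintains a
probability distribution over locations. It makes sure that each request has
probability almost $1/k$ nearby. The algorithm \SWARM\ lets about $k\ln\mu$
servers follow this distribution independently. They all miss a request with
probability at most $1/\mu$, which is rare enough to pay for a standby server.

\subsection{The \TRACK\ Algorithm}

Since \TRACK\ is used twice, we describe it on an abstract rooted tree with $N$
leaves and height at most $h$. Each inner vertex $v$ has a weight $w_v\geq1$,
which is at most half the weight of its parent. The distance between two distinct
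leaves is the weight of their lowest common ancestor. A request $r$ has a cost
$c_r(x)\geq0$ at each leaf $x$, and all positive costs are at least a known
$c_{\min}>0$. The parameters are $k$, a slack $\xi\in(0,1/6]$ and a number $H>0$.
Put
\[
\delta=\frac{\xi}{10kh},\qquad
\gamma=\min\Big\{\delta,\frac{c_{\min}}{hH}\Big\},\qquad
\tau=\gamma hH,\qquad \Lambda=\ln\frac{2N}{\delta}.
\]

\begin{shaded}
For each inner vertex $v$, \TRACK\ keeps a distribution $(q_u)$ on its $\deg v$
children, initially uniform. Descending from the root with these probabilities
gives a distribution $p$ on the leaves. The \emph{radius} of a request $r$ is
\[
R_r=\min\{R\geq0:\ k\cdot p(\{x:c_r(x)\leq R\})\geq1-\xi\};
\]
it changes with $p$. Each request of the current round has a counter $C(r)$,
initially zero. While some request has $C(r)<R_r$, \TRACK\ makes a \emph{step}
for it. Let $S=\{x:c_r(x)<R_r\}$, and let $s_u$ be the probability that a descent
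from $u$ ends in $S$. The step adds $\tau$ to $C(r)$ and sets, simultaneously for
each vertex $u$ with parent $v$,
\[
q_u\ \leftarrow\ q_u+\frac{\gamma}{w_v}
\Big[q_u(s_u-s_v)+\delta\Big(\frac1{\deg v}-q_u\Big)\Big].
\]
\end{shaded}

A step preserves $\sum_uq_u=1$, because $\sum_uq_us_u=s_v$. The new value of
$q_u$ is at least $(1-2\gamma/w_v)q_u+(\gamma/w_v)\delta/N$, so
$q_u\geq\delta/(2N)$ at all times. By the minimality of $R_r$, each step has
$k\,p(S)<1-\xi$. Each round ends, because $R_r\leq\max_xc_r(x)$. Let $J$ be the
total number of steps. Taking each radius at the end of its round, we have
\begin{equation}\label{eq:radii}
\sum_rR_r\leq\tau J.
\end{equation}

A \emph{walker} is a random leaf that follows $p$. It keeps at each inner vertex
a pointer to a child, distributed according to $q$, and sits at the end of the
pointer path from the root. In a step, each pointer is updated by a maximal
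coupling of its old and new distribution. Different pointers use independent
randomness.

\begin{lemma}\label{lem:walker}
In one step, a walker moves an expected distance of at most $\tau/(kH)$. The same
bound holds for the probability that it moves.
\end{lemma}
\begin{proof}
The pointer at $v$ changes with probability equal to the total increase of the
$q_u$, which is at most $(\gamma/w_v)(s_v+\delta)$. This event is independent of
whether $v$ is on the old pointer path; let $p_v$ be the probability of the
latter. The walker moves at most the weight of the highest vertex on its old path
whose pointer changes. The expected distance is thus at most
\[
\sum_vp_v\,\gamma(s_v+\delta)\leq\gamma h\,(p(S)+\delta)\leq\frac{\gamma h}{k}
=\frac{\tau}{kH}.
\]
The second claim follows because all weights are at least $1$.
\end{proof}

It remains to bound the number of steps.

\begin{lemma}\label{lem:steps}
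Suppose that an offline solution with $k$ servers on the leaves has access cost
$A$ and moves a total distance $M$ in the tree. Then
$\tau J\leq\frac4\xi(A+hH\Lambda M)+\mathrm{const}$.
\end{lemma}
\begin{proof}
For a leaf $y$, let $\phi(y)=\sum w_v\ln(1/q_u)$, summed over the edges from a
parent $v$ to a child $u$ on the path to $y$. Let $\Phi\geq0$ be the sum of $\phi$
over the offline servers. We have $\ln(1/q_u)\leq\Lambda$, and the weights
decrease geometrically. Hence initially $\Phi\leq2kw_{\rm root}\Lambda$, and
offline moves raise $\Phi$ by at most $2\Lambda M$ in total. In each round, let
the offline solution move first.

A step multiplies $q_u$ by at least $1+z_u$, where
$z_u=(\gamma/w_v)(s_u-s_v-\delta)$ and $|z_u|\leq2\gamma/w_v\leq1/2$. We use
$-\ln(1+z)\leq-z+z^2$. The differences $s_u-s_v$ telescope along the path, so
$\phi(y)$ changes by at most
\[
-\gamma\big(\mathbf 1[y\in S]-p(S)\big)+\gamma\delta h+4\gamma^2h
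\ \leq\ -\gamma\Big(\mathbf 1[y\in S]-p(S)-\frac{\xi}{2k}\Big).
\]
Call the step \emph{bad} if $S$ contains no offline server. Summing over the
servers and using $k\,p(S)<1-\xi$, we see that $\Phi$ changes by at most
$\gamma\mathbf 1[\text{bad}]-\gamma\xi/2$. If $J'$ steps are bad, then
\begin{equation}\label{eq:pot}
\gamma\xi J/2\leq\gamma J'+2\Lambda M+2kw_{\rm root}\Lambda.
\end{equation}
Let $a_r$ be the offline access cost of $r$. A bad step for $r$ has
$C(r)<R_r\leq a_r$, so there are at most $\lceil a_r/\tau\rceil$ of them. Since
$a_r=0$ or $a_r\geq c_{\min}\geq\tau$, we get $\tau J'\leq2A$. Now multiply
\eqref{eq:pot} by $2\tau/(\gamma\xi)$.
\end{proof}

\subsection{The \SWARM\ Algorithm}

We may assume $k\leq n$, since otherwise we put a server on every node. Fix
$\varepsilon\in(0,1)$ and set
\[
\xi=\varepsilon/6,\qquad K=\lceil(1+\varepsilon)k\ln\mu\rceil+1,\qquad
H=2K/k+2/\xi.
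\]
Draw an ultrametric $d'\geq d$ by Theorem~\ref{thm:frt}. Any two balls of $d'$ are
nested or disjoint. If $m$ is an ultrametric, let $m'=m$; otherwise draw
$m'\geq m$ by Theorem~\ref{thm:frt}. Round the positive values of
$\min\{m',\mu\}$ up to powers of two. The result is an ultrametric $w\geq m$ with
$\E[w]\leq\kappa m$, where $\kappa=2$ in the first case and $\kappa=O(\log n)$ in
the second.

The distinct balls of $w$, weighted by their diameters, form a tree with leaf set
$V$ and height at most $h=\min\{n,\lceil\log\mu\rceil+1\}$. We run \TRACK\ on this
tree with $c_r(x)=d'(r,x)$. From now on in this section, a \emph{ball} is a ball
of $d'$, and its \emph{mass} is $k$ times its probability under $p$.

\begin{shaded}
\SWARM\ has $K$ servers that follow independent walkers, and $2k$ \emph{standby}
servers. It keeps a family $\G$ of balls, initially empty. A standby server may
be assigned to a member of $\G$, and becomes free when that member is deleted. A
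round has three parts.
\begin{enumerate}
\item Run \TRACK. After each step, update the walkers and delete the members of
$\G$ whose mass is below $1-3\xi$.
\item For each request $r$ in turn, let $B_r=\{x:d'(r,x)\leq R_r\}$. If $B_r$
contains no member of $\G$, delete the member that contains $B_r$ (if any), and
insert an inclusion-minimal ball of mass at least $1-2\xi$ inside $B_r$.
\item Move the $K$ servers to their walkers. If a member of $\G$ has neither a
walker nor an assigned standby server, move a free standby server into it and
assign it.
\end{enumerate}
\end{shaded}

If $B_r$ contains no member, then every member that meets $B_r$ strictly contains
it. Hence the members stay disjoint. Each has mass at least $1/2$, so there are at
most $2k$ of them and part~3 is always possible. Part~2 replaces a member only by
a subset of it. At the end of the round, every $B_r$ therefore contains a member,
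and so a server. Thus $r$ pays at most $R_r$.

We now fix $d'$, $w$ and the request sequence. This determines $p$ and $\G$ at all
times, and only the walkers remain random.

\begin{lemma}\label{lem:insert}
There are at most $2k+2\tau J/(\xi H)$ insertions into $\G$.
\end{lemma}
\begin{proof}
A member $U$ deleted in part~1 has lost mass at least $\xi$ since its insertion.
If $U$ is deleted in part~2, it strictly contains a ball $B_r$ of mass at least
$1-\xi$. By minimality, this ball had mass below $1-2\xi$ when $U$ was inserted.
In both cases, the absolute changes of the masses of the nodes in $U$ add up to at
least $\xi$ during the life of $U$.

In one step, the absolute changes over all nodes add up to at most $2k$ times the
probability that a walker moves. By Lemma~\ref{lem:walker}, this is at most
$2\tau/H$. Since the members are disjoint, there are at most $2\tau J/(\xi H)$
deletions. At most $2k$ members are never deleted.
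\end{proof}

Most members never need a standby server.

\begin{lemma}\label{lem:standby}
The expected migration cost of the standby servers is at most
$2k+\tau J(2/\xi+K/k)/H$.
\end{lemma}
\begin{proof}
A fixed set of $K-1$ walkers misses a ball of mass at least $1-3\xi$ with
probability at most
\[
\exp\big(-(1-3\xi)(K-1)/k\big)\leq\mu^{-(1-\varepsilon/2)(1+\varepsilon)}
\leq1/\mu.
\]
A member receives a standby server at most once, at a cost of at most $\mu$. For
this to happen, it must have no walker at its insertion, or lose its last walker
in a step that it survives. The first event has probability at most $1/\mu$ per
insertion.

In the second event, some walker leaves the member and the other $K-1$ walkers are
outside it after the step. The walkers are independent, and a walker can leave
only one member in a step. By Lemma~\ref{lem:walker}, the expected number of these
events in one step is at most $K\cdot\frac{\tau}{kH}\cdot\frac1\mu$. Summing and
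applying Lemma~\ref{lem:insert} gives the claim.
\end{proof}

Adding up the costs gives the competitive ratio.

\begin{theorem}\label{thm:rand}
For every $\varepsilon\in(0,1)$ and every $k$, \SWARM\ uses at most
$((1+\varepsilon)\ln\mu+4)k$ servers. Against $k$ servers it is
$O_\varepsilon(\log^2\mu\log n)$-competitive if $m$ is an ultrametric, in
particular for one provider. It is $O_\varepsilon(\log^2\mu\log^2n)$-competitive in
general.
\end{theorem}
\begin{proof}
The number of servers is $K+2k$. The access cost is at most $\tau J$
by~\eqref{eq:radii}. The walkers cost at most $\tau JK/(kH)$ in expectation. With
Lemma~\ref{lem:standby} and the choice of $H$, the expected total cost is at most
$2\tau J+\mathrm{const}$.

Apply Lemma~\ref{lem:steps} to a solution that is optimal for $d$ and $m$, and
average over $d'$ and $w$. Its constant is bounded uniformly, as
$w_{\rm root}\leq2\mu$. We have $\E[A]\leq O(\log n)\OPT_k$ and
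$\E[M]\leq\kappa\OPT_k$. Finally, $h=O(\log\mu)$ and $H=O_\varepsilon(\log\mu)$, and
$\Lambda=O_\varepsilon(\log n)$ because $k,h\leq n$.
\end{proof}

\subsection{Remarks}

A union bound over all balls would call for a number of walkers that grows with
$n$. The standby servers avoid this, and it is only for them that we need access
costs to form a metric. The ratio does not depend on the range of the latencies.

\section{A Lower Bound for Randomized Migration}\label{sec:randlb}

Independent sampling may look wasteful, since servers could coordinate. We now
show that no coordination reduces the constant in front of $\ln\mu$.

In our network, the offline servers store a hidden polynomial, restricted to
lines. They form $L$ layers, each much cheaper to move than the one before. A
request can be served cheaply if the layers agree on the value of the polynomial
at a random point. Each layer is repeatedly required to match a newly revealed
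coefficient. An online algorithm must then either rewrite its more expensive
layers or let them disagree. If they disagree, its servers do no better than
independent samples.

\subsection{The Network}

Fix $\varepsilon\in(0,1)$ and let $\mu$ be sufficiently large in terms of
$\varepsilon$. Put
\[
L=\lceil4/\varepsilon\rceil,\quad B=\lfloor\mu^{\varepsilon/(2L)}\rfloor,\quad
D=\lceil\log\mu\rceil,\quad
\beta_j=B^{L-j}\lfloor\mu/B^{L-1}\rfloor\ \ (1\leq j\leq L).
\]
Then $\mu\geq\beta_1>\dots>\beta_L\geq\mu/(2B^{L-1})>1$. Let $\F$ be a field of size
$q\in[2D^9,4D^9]$. Let $Z\subseteq\F^{2D}$ consist of the $0/1$ vectors with exactly
$D$ ones, so that $|Z|\geq2^D\geq\mu$.

A \emph{line} with direction $z\in Z$ is a set $\{x+yz:y\in\F\}$. For each $z$,
these lines partition $\F^{2D}$ into $Q=q^{2D-1}$ parts. A function $g$ on such a
line is \emph{low-degree} if $y\mapsto g(x+yz)$ is a polynomial of degree at most
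$D$. Its coefficient of $y^D$, possibly zero, does not depend on the base point
$x$; we call it $\lead(g)$. Distinct low-degree functions on a line agree in at
most $D$ points.

We also fix a list $\mathcal X$ of $\lceil qL\mu^2\rceil$ colorings
$\chi:\F\to\{1,\dots,L\}$ such that, for all pairwise disjoint
$A_1,\dots,A_L\subseteq\F$,
\begin{equation}\label{eq:color}
\Pr_{\chi\in\mathcal X}\big[\chi(a)\neq j\text{ for all $j$ and all }a\in A_j\big]
\geq(1-1/L)^{\sum_j|A_j|}-1/\mu.
\end{equation}
Such a list exists. For independent uniform colorings, each of the at most $2^{qL}$
tuples violates~\eqref{eq:color} with probability at most $e^{-2qL}$.

\begin{shaded}
A \emph{label} is a triple $(j,\ell,g)$, where $j\in\{1,\dots,L\}$ is its
\emph{layer}, $\ell$ is a line and $g$ is a low-degree function on $\ell$. A
\emph{test} is a tuple $(z_1,b_1,\dots,z_L,b_L,x,\chi)$ with $z_j\in Z$,
$b_j\in\F$, $x\in\F^{2D}$ and $\chi\in\mathcal X$. The label \emph{passes} the test
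if $\ell$ is the line through $x$ with direction $z_j$, $\lead(g)=b_j$, and
$\chi(g(x))=j$.

The nodes are the pairs of a test and a label that passes it. The latency between
distinct nodes is $1$ if they have the same test, and $\mu$ otherwise. Migration
between distinct nodes costs $1$ if they have the same label, $\beta_j$ if they
have different labels of the same layer $j$, and $\mu$ otherwise.
\end{shaded}

Both distances are ultrametrics, so this is a single-provider network. Every test
is passed by some label, since $g(x)$ and $\lead(g)$ can be prescribed
independently. There are at most $(4^Dq)^Lq^{2D}|\mathcal X|$ tests and
$L4^DQq^{D+1}$ labels. Hence $n\leq\mu^{O_\varepsilon(\log\log\mu)}$. We set $k=LQ$.

\subsection{The Requests}

\begin{shaded}
Time is divided into \emph{$j$-periods} of $Q\beta_j$ rounds, for each
$j=1,\dots,L$. For $j<L$, a $j$-period consists of $B$ periods of index $j+1$. The
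$1$-periods are called \emph{epochs}. An epoch contains at most $B^L\leq\mu$ periods
altogether, and we assign distinct directions in $Z$ to them in a fixed way.

At the start of an epoch, independent uniform values $b(z)\in\F$ are drawn for all
$z\in Z$. In each round, let $z_j$ be the direction of the current $j$-period and
let $b_j=b(z_j)$. Draw $x$ and $\chi$ uniformly and independently. One request is
issued, at a fixed node of the test $(z_1,b_1,\dots,z_L,b_L,x,\chi)$.
\end{shaded}

Consider $T$ rounds that form a whole number of epochs.

\begin{lemma}\label{lem:offline}
Every such sequence has $\OPT_k\leq(L+2)T+\mathrm{const}$.
\end{lemma}
\begin{proof}
In each epoch, let $f(x)=\sum_{z\in Z}b(z)\prod_{i:z_i=1}x_i$, where $i$ ranges over
coordinates. On a line $\ell$ with direction $z$, the restriction $f|_\ell$ is
low-degree and $\lead(f|_\ell)=b(z)$. Reserve $Q$ servers for each layer $j$. During
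a $j$-period, each line $\ell$ with direction $z_j$ is given one of them, and this
server moves only to nodes with the label $(j,\ell,f|_\ell)$. The first moves of
these servers cost at most $Q\beta_j$ per $j$-period, and so at most $LT$ in total.

In a round, let $j=\chi(f(x))$. The layer-$j$ label of the line through $x$ passes
the test. Its server goes to the corresponding node, at cost at most $1$ unless this
is its first move. The request then pays at most $1$.
\end{proof}

\subsection{The Cost of an Online Algorithm}

We need the following form of the Johnson bound.

\begin{lemma}\label{lem:johnson}
Let $\ell$ be a line, and let $O(x)\subseteq\F$ have at most $D^2$ elements for each
$x\in\ell$. Call a low-degree function $g$ on $\ell$ \emph{popular} if
$g(x)\in O(x)$ for at least $q/D^3$ points $x$. At most $2D^8$ functions are popular.
\end{lemma}
\begin{proof}
Suppose that $M>0$ functions are popular, and that $\nu(x,a)$ of them have $g(x)=a$.
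Summing over the at most $qD^2$ pairs with $a\in O(x)$, we have
$\sum\nu\geq Mq/D^3$ and $\sum\nu^2\leq Mq+M^2D$. By Cauchy--Schwarz,
$(Mq/D^3)^2\leq qD^2(Mq+M^2D)$. That is, $M\leq D^8+MD^9/q\leq D^8+M/2$.
\end{proof}

Let \ALG\ be a randomized algorithm with at most $\alpha k$ servers, where
$\alpha=(1-\varepsilon)\ln\mu\leq D$. Choose one of the $T$ rounds uniformly.
Probabilities refer to this choice, the requests and the coins of \ALG. Let $X$ be
the set of labels that \ALG\ occupies at the start of the round.

A label of layer $j$ is \emph{relevant} if its line passes through $x$ and has
direction $z_j$. The point $x$ is independent of the past and of the values $b(z)$,
so each given label is relevant with probability at most $1/Q$. Consequently,
\begin{equation}\label{eq:relevant}
\E[\text{number of relevant labels in }X]\leq\alpha L\leq DL,
\end{equation}
and the same holds for the labels occupied at any earlier time. Let $G_j$ be the set
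of relevant layer-$j$ labels in $X$ with $\lead(g)=b_j$. Let $A_j$ be the set of
their values $g(x)$. There is a \emph{collision} if the sets $A_j$ are not pairwise
disjoint.

\begin{lemma}\label{lem:collision}
$\Pr[\text{collision}]\leq\E[\ALG]/(BT)+2L^3/D$.
\end{lemma}
\begin{proof}
For $j<L$, let $X_j$ be the set of layer-$j$ labels occupied at the start of the
current $(j+1)$-period. Call a layer-$j$ label in $X\setminus X_j$ \emph{fresh}. A
server has entered it from another label during this period, at a cost of at least
$\beta_j$. That move accounts for one fresh label in at most
$Q\beta_{j+1}=Q\beta_j/B$ rounds. Summed over all rounds, the number of fresh labels
is therefore at most $(Q/B)\ALG$. So some fresh label is relevant with probability at
most $\E[\ALG]/(BT)$.

Now fix the round and two layers $j<i$. For each point $x'$, let $O(x')$ be the set of
values $g(x')$ of those labels in $X_j$ whose line passes through $x'$ and has
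direction $z_j$. If this set has more than $D^2$ elements, replace it by $\emptyset$.
Let $\ell$ be the line through $x$ with direction $z_i$, and define popularity on
$\ell$ by these sets. We bound the probabilities of four events.
\begin{enumerate}
\item \emph{The set $O(x)$ was replaced.} By~\eqref{eq:relevant} and Markov's
inequality, the probability is at most $L/D$.
\item \emph{$|G_i|>D^2$.} Again the probability is at most $L/D$.
\item \emph{Some popular function $g$ on $\ell$ has $\lead(g)=b_i$.} The value $b_i$
influences only the requests of the current $i$-period, which lies inside the current
$(j+1)$-period. It is thus uniform and independent of $X_j$ and $x$. By
Lemma~\ref{lem:johnson}, the probability is at most $2D^8/q\leq1/D$.
\item \emph{Events 2 and 3 do not occur, but $A_i$ meets $O(x)$.} Condition on $X$,
$X_j$, $b_i$ and $\ell$. This determines $G_i$ and events 2 and 3, and leaves $x$
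uniform on $\ell$. There are at most $D^2$ functions in $G_i$, and none is popular.
The probability is at most $D^2/D^3=1/D$.
\end{enumerate}
If no fresh label is relevant and none of these events occurs, then
$A_j\subseteq O(x)$ and $A_i\cap A_j=\emptyset$. A union bound over the pairs of
layers adds at most $\frac{L^2}{2}\cdot\frac{2L+2}{D}\leq2L^3/D$.
\end{proof}

An algorithm that rarely produces collisions fails too many tests.

\begin{theorem}\label{thm:randlb}
For every $\varepsilon\in(0,1)$ and all sufficiently large $\mu$, there are an
integer $k$ and a single-provider network with bandwidth ratio at most $\mu$ and
$\mu^{O_\varepsilon(\log\log\mu)}$ nodes such that the following holds. Every
randomized algorithm with at most $(1-\varepsilon)k\ln\mu$ servers has competitive
ratio $\Omega_\varepsilon(\mu^{\varepsilon^2/10})$ against $k$ servers.
\end{theorem}
\begin{proof}
Suppose that $\E[\ALG]\leq\varepsilon BT/8$. Let $c$ be the probability of no
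collision. For large $\mu$, Lemma~\ref{lem:collision} gives $c\geq1-\varepsilon/4$.
By~\eqref{eq:relevant}, the expectation of $\sum_j|A_j|$ given no collision is at most
$\alpha L/c$.

A label in $X$ passes the test only if $\chi(a)=j$ for some $j$ and some $a\in A_j$.
The coloring is independent of the sets $A_j$. By~\eqref{eq:color} and Jensen's
inequality, no label in $X$ passes with probability at least
\[
c\,(1-1/L)^{\alpha L/c}-\frac1\mu
\ \geq\ \frac34\,\mu^{-(1-\varepsilon)/(1-\varepsilon/4)^2}-\frac1\mu
\ \geq\ \frac12\,\mu^{-1+\varepsilon/2}.
\]
Here we used $-L\ln(1-1/L)\leq1/(1-1/L)\leq1/(1-\varepsilon/4)$, the inequality
$1-\varepsilon\leq(1-\varepsilon/2)(1-\varepsilon/4)^2$, and that $\mu$ is large. In
such a round, \ALG\ moves a server to a different label or pays the access cost $\mu$.
Either way it pays at least $\beta_L$. Hence
\[
\E[\ALG]\geq T\cdot\frac{\mu}{2B^{L-1}}\cdot\frac{\mu^{-1+\varepsilon/2}}{2}
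\geq\frac{BT}{4},
\]
a contradiction. So $\E[\ALG]>\varepsilon BT/8$. By Lemma~\ref{lem:offline}, letting
$T\to\infty$ shows that the ratio is at least $\varepsilon B/(8(L+2))$. Finally,
$L\leq5/\varepsilon$ gives $B\geq\lfloor\mu^{\varepsilon^2/10}\rfloor$.
\end{proof}

\subsection{Remarks}

On these networks, Theorem~\ref{thm:rand} gives the ratio
$O_\varepsilon(\log^3\mu\log\log\mu)$. The drop from a polynomial to a polylogarithmic
ratio thus occurs on one and the same network. A large $k$ is unavoidable in
Theorem~\ref{thm:randlb}, in view of the $O(k^2\log^2n)$ bound for task systems.

\section{Competitive Deterministic Migration}\label{sec:det}

From now on the offline algorithm has one server. Against a deterministic algorithm,
the adversary knows where the replicas are, so a sample that is good with high
probability is of no use. Instead, we make the expensive part of each replica's
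position good for \emph{all} later cheap changes of the distribution. Each scale of
migration costs multiplies the necessary number of replicas by about $\log n$.

\subsection{Reducing the Number of Scales}

Fix an integer $L\geq1$ and let $B=\max\{2,\mu^{1/L}\}$. In the spirit of
multi-embeddings~\cite{bm}, we represent each node by several leaves of a tree. A
\emph{chain} is a tuple $(v_0,\dots,v_{L-1})$ of nodes with $m(v_0,v_i)\leq B^i$ for
all $i$. The tree has the suffixes $(v_i,\dots,v_{L-1})$ of chains as its vertices at
level $i$. The chains are the leaves, and the empty suffix is the root, at level $L$.
A vertex at level $i\geq1$ has weight $B^i$.

A server at a chain is physically at $v_0$, and a request $r$ costs $d(r,v_0)$ there.
Two chains that share a vertex at level $i\geq1$ are at migration distance at most
$2B^i$. So physical moves cost at most twice their length in the tree. The converse
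holds for whole trajectories.

\begin{lemma}\label{lem:lift}
A trajectory of one server with migration cost $M$ can be followed on chains with
total tree distance at most $LBM$.
\end{lemma}
\begin{proof}
Start with all entries equal, and let $v_0$ be the current position. For $i\geq1$,
reset $v_i$ to $v_0$ whenever $m(v_0,v_i)>B^i$. For each $i\geq0$, entry $i$ changes at
most $M/B^i$ times. A move whose highest changed entry is $i$ has length $B^{i+1}$.
\end{proof}

\subsection{The \NET\ Algorithm}

In this section, the \emph{ball} with center $c\in V$ and radius $R$ is the set of
chains with $d(c,v_0)\leq R$. There are at most $n^2$ distinct balls. We define compact
families $\mathcal F_i$ of $[0,1]$-valued functions on level $i$. For each ball,
$\mathcal F_1$ contains the indicator function of the level-$1$ vertices that have a
child in the ball. For a function $g$ on level $i$, let $\hat g(v)$ be its maximum over
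the children of $v$, and put
\[
\mathcal F_{i+1}=\{\hat g:g\in\conv\mathcal F_i\}.
\]
Write $Pf$ for the mean of $f$ under $P$. For distributions $P,Q$ on level $i$, let
\[
\gap_i(P,Q)=\max_{f\in\mathcal F_i}(Pf-Qf).
\]
At the root, $\gap_L=0$. A change of $P$ alters the gap by at most the total variation
distance of that change. Put
\[
\theta=\frac1{4L},\qquad\eta=\frac{\theta}{2L},\qquad
s=\Big\lceil\frac{\ln(4n^{L+1})}{2\eta^2}\Big\rceil=O(L^5\log n),\qquad
\alpha=s^{L-1}.
\]
The next lemma passes a small gap down by one level.

\begin{lemma}\label{lem:refine}
Let $1\leq i<L$. Let $P$ be a distribution on level $i$ and let $\bar P$ be its
projection to level $i+1$. Suppose that $\alpha$ servers are placed on level $i+1$, with
empirical distribution $\bar Q$. Each server can be given a child of its vertex so that
the resulting empirical distribution $Q$ satisfies
$\gap_i(P,Q)\leq\gap_{i+1}(\bar P,\bar Q)+\theta$.
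\end{lemma}
\begin{proof}
Let $Q'$ range over all distributions on level $i$ that project to $\bar Q$. For a fixed
$g$, the maximum of $Q'g$ is $\bar Q\hat g$. Also $Pg\leq\bar P\hat g$. By the minimax
theorem,
\[
\min_{Q'}\gap_i(P,Q')=\max_{g\in\conv\mathcal F_i}(Pg-\bar Q\hat g)
\leq\gap_{i+1}(\bar P,\bar Q).
\]
Fix a minimizer $Q'$. To round it, we approximate $\mathcal F_i$ by a finite family.

Let $\mathcal N_1=\mathcal F_1$, and let $\mathcal N_{j+1}$ consist of all $\hat g$ where
$g$ is an average of $s$ members of $\mathcal N_j$, with repetition. Then
$|\mathcal N_j|\leq n^{2s^{j-1}}$. We claim that each member of $\mathcal F_j$ is within
$(j-1)\eta$ of $\mathcal N_j$ in the maximum norm. This is clear for $j=1$. If it holds
for $j$, each $g\in\conv\mathcal F_j$ is within $(j-1)\eta$ of a convex combination of
$\mathcal N_j$. The average of $s$ independent samples from this combination is within
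$\eta$ of it everywhere, except with probability $2n^Le^{-2s\eta^2}<1$. Taking maxima
over children does not increase distances, and the claim follows for $j+1$.

Now let each server at a vertex $v$ independently pick the child $u$ with probability
$Q'(u)/\bar Q(v)$. Then $\E[Qf]=Q'f$ for every $f$. Since $\alpha\geq s^i$, we have
$|\mathcal N_i|e^{-2\alpha\eta^2}<1$. Hence some outcome has $Q'f-Qf\leq\eta$ for all
$f\in\mathcal N_i$. For all $f\in\mathcal F_i$, it has
$Q'f-Qf\leq\eta+2(i-1)\eta\leq\theta$.
\end{proof}

Let $P_i$ be the projection of the distribution $p$ of \TRACK\ to level $i$. Let $Q_i$
be the empirical distribution of the servers' ancestors at level $i$.

\begin{shaded}
\NET\ has $\alpha$ servers on chains. In each round it runs \TRACK\ with $k=1$, $h=L$,
$\xi=1/6$ and $H=36L^2\alpha$, and then does the following.
\begin{enumerate}
\item Level $i$, for $1\leq i<L$, is \emph{stale} if $\gap_i(P_i,Q_i)>2\theta(L-i)$. If
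there is a stale level, let $i$ be the highest one. \emph{Rebuild} the levels
$i,i-1,\dots,1$ in this order, choosing the servers' ancestors by
Lemma~\ref{lem:refine}. Move each server to any leaf below its new level-$1$ vertex.
\item \NET\ stores a snapshot $p^\circ$ and a ball $U$. In the first round, and whenever
$p$ is at total variation distance more than $1/10$ from $p^\circ$, it sets $p^\circ=p$
and lets $U$ be a ball of least radius with $p^\circ(U)\geq7/10$.
\item If no server is in $U$, move one into $U$ without changing its level-$1$ vertex.
\end{enumerate}
\end{shaded}

By downward induction, a level $j$ that has just been rebuilt satisfies
\begin{equation}\label{eq:slack}
\gap_j(P_j,Q_j)\leq2\theta(L-j)-\theta.
\end{equation}
After part~1, no level is stale and $\gap_1(P_1,Q_1)<1/2$. After part~2, $p(U)\geq3/5$.
So the function $f\in\mathcal F_1$ of the ball $U$ has $Q_1f>0$, and part~3 is possible.

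\begin{theorem}\label{thm:det}
For every $L\geq1$ and every network, \NET\ uses $\alpha=(O(L^5\log n))^{L-1}$ servers
and is $O(L^5\alpha\mu^{1/L}\log n)$-competitive against one server. For fixed $L$, these
bounds are $O(\log^{L-1}n)$ and $O(\mu^{1/L}\log^Ln)$.
\end{theorem}
\begin{proof}
The ball of radius $R_r$ around a request $r$ has probability at least $5/6$ under $p$,
and so more than $7/10$ under $p^\circ$. It therefore meets $U$, and $U$ has radius at
most $R_r$. The server in $U$ serves $r$ at cost at most $3R_r$. By~\eqref{eq:radii}, the
total access cost is at most $3\tau J$.

To bound the migration cost, imagine a walker that follows $p$. Its expected total
distance $W$ is at most $\tau J/H$ by Lemma~\ref{lem:walker}. If $P_i$ changes by $\zeta$
in total variation over some time interval, the walker's level-$i$ vertex changes with
probability at least $\zeta$. It then travels at least $\zeta B^{i+1}$ in expectation
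during this interval. This holds for $0\leq i<L$.

A round whose highest stale level is $i$ costs at most
$2\alpha B^{i+1}+2B\leq4\alpha B^{i+1}$ in migrations. By~\eqref{eq:slack}, $P_i$ has
changed by more than $\theta$ since level $i$ was last rebuilt. For fixed $i$, these time
intervals are disjoint. Apart from the first rebuild of each level, all such rounds
together cost at most $L(4\alpha/\theta)W=16L^2\alpha W$.

In any other round, a server moves only if a new snapshot is taken. The move costs at
most $2B$, and the walker travels at least $B/10$ in expectation between snapshots. These
rounds cost at most $20W+\mathrm{const}$. The total migration cost is thus at most
$HW+\mathrm{const}\leq\tau J+\mathrm{const}$.

By Lemmas~\ref{lem:steps} and~\ref{lem:lift}, the ratio is
$O(LH\Lambda\cdot LB)$. The claim follows from $\Lambda=O(L\log n)$ and
$B\leq2\mu^{1/L}$.
\end{proof}

\subsection{Remarks}

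For $L=1$, there is one server and part~1 is empty. The ball $U$ then plays the role of
the gravity center of~\cite{source}. We make no claim about running times; in particular,
we use Lemma~\ref{lem:refine} only as an existence statement.

\section{A Lower Bound for Deterministic Migration}\label{sec:detlb}

Each further factor of about $\log n$ in Theorem~\ref{thm:det} is needed. In the
following network, a node is a transcript of an interactive proof that a polynomial does
not vanish at a point. The adversary picks a polynomial that vanishes at the points of
all online servers, and then picks challenges that expose all of them. Early messages are
expensive to change, and late messages are cheap.

\subsection{The Network}

Fix integers $L\geq1$ and $D\geq2$, and let $B=\mu^{1/L}$. Let $\F$ be a field of size
$q$ with $D^{L+1}+B\leq q\leq2(D^{L+1}+B)$. For $x\in\F$, write $u_j(x)=x^{D^{j-1}}$.

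\begin{shaded}
A node is a tuple $(x,g_1,z_1,g_2,\dots,z_{L-1},g_L)$. Here $x,z_j\in\F$, and the $g_j$
are univariate polynomials of degree less than $D$ with
\[
g_1(u_1(x))\neq0,\qquad g_{j+1}(u_{j+1}(x))=g_j(z_j)\quad(1\leq j<L).
\]
Its \emph{block} $0$ is $x$, block $1$ is $g_1$, and block $j\geq2$ is $(z_{j-1},g_j)$.
Migration costs $B^{L-j}$ if $j$ is the first block in which the two nodes differ. The
\emph{site} of the node is $(z_1,\dots,z_{L-1},g_L)$. The latency between distinct nodes
is $1$ if they have the same site, and $\mu$ otherwise.
\end{shaded}

Both distances are ultrametrics, and there are at most $q^{(D+1)L}$ nodes.

\subsection{The Requests}

Consider a placement of $\alpha<D^L$ servers, and let $I$ be the set of their values $x$.
The polynomial $\prod_{x\in I}(Y-x)$ has degree less than $D^L$. Writing its exponents in
base $D$ gives a polynomial $P$ in $L$ variables, of degree less than $D$ in each, such
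that $P(u_1(x),\dots,u_L(x))=0$ exactly for $x\in I$.

\begin{shaded}
For $j=1,\dots,L$ in turn, define for every $x\in\F$
\[
h_j^x(Y)=P\big(z^*_1,\dots,z^*_{j-1},Y,u_{j+1}(x),\dots,u_L(x)\big).
\]
If $j<L$, let $z^*_j$ be the first element of $\F$, in a fixed order, with the following
property: every server whose entries $x$ and $g_j$ satisfy $g_j\neq h_j^x$ has
$g_j(z^*_j)\neq h_j^x(z^*_j)$. The polynomial $h_L=h_L^x$ does not depend on $x$. The
request is issued at a fixed node of the site $(z^*_1,\dots,z^*_{L-1},h_L)$.
\end{shaded}

The element $z^*_j$ exists, since at most $\alpha(D-1)<q$ values are excluded. It depends
only on blocks $0,\dots,j$ of the servers. By definition,
$h^x_{j+1}(u_{j+1}(x))=h^x_j(z^*_j)$. Hence, for each $x\notin I$, the tuple
$(x,h_1^x,z^*_1,\dots,z^*_{L-1},h_L)$ is a node of the requested site. We call it the
\emph{honest node} of $x$. Its block $j\geq1$ depends only on $x$ and on blocks
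$0,\dots,j-1$ of the servers.

\begin{lemma}\label{lem:sound}
No server of the placement is at the requested site.
\end{lemma}
\begin{proof}
Consider a server with $z_j=z^*_j$ for all $j$. Its value $x$ lies in $I$, so
$h_1^x(u_1(x))=0\neq g_1(u_1(x))$, and $g_1\neq h_1^x$. If $g_j\neq h_j^x$ and $j<L$, then
\[
g_{j+1}(u_{j+1}(x))=g_j(z^*_j)\neq h_j^x(z^*_j)=h^x_{j+1}(u_{j+1}(x)).
\]
By induction, $g_L\neq h_L$.
\end{proof}

An honest server can answer each online move with a move that is $B$ times cheaper.

\begin{theorem}\label{thm:detlb}
For all integers $L\geq1$ and $D\geq2$ and all $\mu\geq2$, there is a single-provider
network with bandwidth ratio at most $\mu$ and at most
$(2D^{L+1}+2\mu^{1/L})^{(D+1)L}$ nodes such that the following holds. Every deterministic
algorithm with fewer than $D^L$ servers has competitive ratio at least $\mu^{1/L}/3$
against one server.
\end{theorem}
\begin{proof}
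In each round, issue the request defined by the placement at the start of the round. If
\ALG\ changes one of the blocks $0,\dots,L-1$ of a server, it pays at least $B$. Otherwise
its new placement defines the same request, and it pays $\mu\geq B$ by
Lemma~\ref{lem:sound}. So every round costs \ALG\ at least $B$.

Divide the rounds greedily into maximal \emph{epochs} in which the sets $I$ together do
not cover $\F$. In each epoch, the offline server picks an uncovered $x$ and stays at the
current honest node of $x$. It has three kinds of costs.

First, it pays at most $1$ per access, and so at most $\ALG/B$ in total. Second, it moves
within an epoch. Suppose that $j$ is the first block that \ALG\ changes in a round, over
all its servers. Then \ALG\ pays at least $B^{L-j}$. The next honest node differs from the
current one only in blocks after $j$, so reaching it costs at most $B^{L-j-1}$. If \ALG\
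does not move, the honest node does not change. These moves also cost at most $\ALG/B$ in
total. Third, it pays at most $\mu$ at the start of an epoch. From the start of one epoch
to the start of the next, \ALG\ visits at least $q-\alpha\geq B$ new values $x$ and pays at
least $B\mu$.

Altogether $\OPT_1\leq3\ALG/B+\mu$, and $\ALG$ grows without bound.
\end{proof}

Together, the two theorems determine the exponent of $\mu$.

\begin{corollary}
Fix a non-integer $a>0$, let $L=\lceil a\rceil$, and fix $0<b<1-a/L$. Let $n$ be
sufficiently large and let $1\leq\log\mu\leq\log^bn$. Consider deterministic algorithms
with $\lfloor\log^an\rfloor$ servers against one server. Their optimal competitive ratio,
in the worst case over networks with at most $n$ nodes and migration costs in $[1,\mu]$,
lies between $\mu^{1/L}/3$ and $O_a(\mu^{1/L}\log^Ln)$.
\end{corollary}
\begin{proof}
Since $a>L-1$, there are enough servers for Theorem~\ref{thm:det}; the others stay idle.
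For the lower bound, apply Theorem~\ref{thm:detlb} with $D=\lfloor\log^{a/L}n\rfloor+1$.
The logarithm of the number of nodes is
$O_a(\log^{a/L}n\cdot(\log\log n+\log\mu))=o(\log n)$.
\end{proof}

\subsection{Remarks}

Theorem~\ref{thm:detlb} also gives a bound in terms of $n$ alone. For $\alpha$ servers,
take $D=2$, $L=\lfloor\log\alpha\rfloor+1$ and $\mu^{1/L}=n^{1/(3L)}/4$. If $\alpha$ is
polylogarithmic in $n$ and $n$ is large, the network has at most $n$ nodes, and the
deterministic ratio is $n^{\Omega(1/\log\log n)}$. Here $\mu\leq n$, so
Theorem~\ref{thm:rand} cannot be derandomized, even for $k=1$ and with polylogarithmically
many more servers.

\section{Conclusion}\label{sec:concl}

Separating latency from bandwidth makes service migration much harder than its
counterpart with a single metric, and replication pays for the difference. With
randomization, about $\ln\mu$ replicas per server are necessary and sufficient for a ratio
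that is polylogarithmic in $n$ and $\mu$ for all $k$. Without it, in large networks,
polylogarithmically many replicas of one server only replace $\mu$ by a root of $\mu$.

Several questions remain. We do not know the exact randomized ratio below the threshold,
nor the best polylogarithmic factor above it. Our deterministic algorithm competes with one
offline server only. Finally, a provider's decision to replicate also depends on server
load and on running costs, and it would be useful to know how they shift the threshold.

\begin{thebibliography}{99}

\bibitem{source} D.~Arora, M.~Bienkowski, A.~Feldmann, G.~Schaffrath, and S.~Schmid.
Online strategies for intra and inter provider service migration in virtual networks.
arXiv:1103.0966, 2011.

\bibitem{hotice} D.~Arora, A.~Feldmann, G.~Schaffrath, and S.~Schmid. On the benefit of
virtualization: Strategies for flexible server allocation. arXiv:1011.6594; Hot-ICE, 2011.

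\bibitem{bek} N.~Bansal, M.~Eli\'a\v{s}, and G.~Koumoutsos. Weighted $k$-server bounds via
combinatorial dichotomies. In \emph{FOCS}, 2017.

\bibitem{bm} Y.~Bartal and M.~Mendel. Multi-embedding and path approximation of metric
spaces. In \emph{SODA}, 2003.

\bibitem{bf} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In
\emph{STACS}, 1990.

\bibitem{bbls} S.~Bhattacharya, N.~Buchbinder, R.~Levin, and T.~Saranurak. Chasing
positive bodies. In \emph{FOCS}, 2023.

\bibitem{ton} M.~Bienkowski, A.~Feldmann, J.~Grassler, G.~Schaffrath, and S.~Schmid. The
wide-area virtual service migration problem: A competitive analysis approach.
\emph{IEEE/ACM Trans.\ Networking}, 2014.

\bibitem{visa} M.~Bienkowski, A.~Feldmann, D.~Jurca, W.~Kellerer, G.~Schaffrath,
S.~Schmid, and J.~Widmer. Competitive analysis for service migration in VNets. In
\emph{VISA}, 2010.

\bibitem{bjs} M.~Bienkowski, {\L}.~Je\.z, and P.~Schmidt. Slaying Hydrae: Improved bounds
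for generalized $k$-server in uniform metrics. In \emph{ISAAC}, 2019.

\bibitem{bls} A.~Borodin, N.~Linial, and M.~Saks. An optimal on-line algorithm for
metrical task system. \emph{J.~ACM}, 1992.

\bibitem{bcll} S.~Bubeck, M.~B.~Cohen, J.~R.~Lee, and Y.~T.~Lee. Metrical task systems on
trees via mirror descent and unfair gluing. In \emph{SODA}, 2019.

\bibitem{bcllm} S.~Bubeck, M.~B.~Cohen, J.~R.~Lee, Y.~T.~Lee, and A.~Madry. $k$-server via
multiscale entropic regularization. In \emph{STOC}, 2018.

\bibitem{br} S.~Bubeck and Y.~Rabani. Parametrized metrical task systems. In
\emph{APPROX}, 2020.

\bibitem{bly} N.~Buchbinder, R.~Levin, and Y.~Yang. Competitively consistent clustering.
In \emph{ICML}, 2025.

\bibitem{ccmtv} A.~Chakrabarti, G.~Cormode, A.~McGregor, J.~Thaler, and
S.~Venkatasubramanian. Verifiable stream computation and Arthur--Merlin communication. In
\emph{CCC}, 2015.

\bibitem{chm} C.~Coester, Y.~Huang, and M.~Mitzenmacher. Competitive online clustering
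with movement cost. arXiv:2610.22824, 2026.

\bibitem{cl} C.~Coester and J.~R.~Lee. Pure entropic regularization for metrical task
systems. In \emph{COLT}, 2019.

\bibitem{dgkr} I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev. A new multilayered PCP and
the hardness of hypergraph vertex cover. \emph{SIAM J.~Comput.}, 2005.

\bibitem{frt} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating
arbitrary metrics by tree metrics. \emph{J.~Comput.\ Syst.\ Sci.}, 2004.

\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover.
\emph{J.~ACM}, 1998.

\bibitem{fhy} N.~Fleming, M.~Hopkins, and Y.~Yoshida. Sensitivity and locality lower
bounds via low-soundness label cover. arXiv:2604.02582, 2026.

\bibitem{hw} M.~Herbster and M.~K.~Warmuth. Tracking the best expert. \emph{Machine
Learning}, 1998.

\bibitem{hwang} J.~Hwang. Tight bounds for randomized generalized $k$-server on uniform
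metrics. arXiv:2610.37192, 2026.

\bibitem{liptonyoung} R.~J.~Lipton and N.~E.~Young. Simple strategies for large zero-sum
games with applications to complexity theory. In \emph{STOC}, 1994.

\bibitem{lfkn} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for
interactive proof systems. \emph{J.~ACM}, 1992.

\bibitem{ly} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization
problems. \emph{J.~ACM}, 1994.

\bibitem{mms} M.~Manasse, L.~McGeoch, and D.~Sleator. Competitive algorithms for on-line
problems. In \emph{STOC}, 1988.

\bibitem{moshkovitz} D.~Moshkovitz. The projection games conjecture and the NP-hardness of
$\ln n$-approximating set-cover. \emph{Theory of Computing}, 2015.

\bibitem{similarity} G.~Neglia, M.~Garetto, and E.~Leonardi. Similarity caching: Theory
and algorithms. arXiv:1912.03888.

\bibitem{openai} OpenAI. Squared-logarithmic randomized $k$-server on arbitrary metrics.
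Preprint, github.com/openai/math, 2026.

\bibitem{st} D.~Sleator and R.~Tarjan. Amortized efficiency of list update and paging
rules. \emph{Commun.\ ACM}, 1985.

\bibitem{wang} Y.~Wang, W.~Shi, and M.~Hu. Virtual servers co-migration for mobile
accesses: Online vs.\ off-line. \emph{IEEE Trans.\ Mobile Computing}, 2015.

\end{thebibliography}

\end{document}
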